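# An optimal link between Matérn fields and Gaussian Markov random fields of fixed order, for every triangulation of a convex polytope of dimension at least two

Claude

*Autonomous unpublished manuscript*

**Summary.** The stochastic partial differential equation (SPDE) approach represents a Matérn field by a piecewise linear function whose weights form a Gaussian Markov random field (GMRF). It requires an integer value of $\alpha=\nu+d/2$, its Markov neighbourhood grows with $\alpha$, and its convergence depends on the shapes of the simplices. Rational approximations allow any smoothness $\nu$, but use neighbourhoods, or numbers of latent fields, that grow as the mesh is refined.

We remove these restrictions on convex polytopes of dimension $d\ge2$. For every real $\nu>0$ and every triangulation, a single GMRF on the vertices, with interactions reaching over at most $d+1$ edges, attains up to a constant the smallest maximal mean square error possible for a piecewise linear field. Two edges suffice on quasi-uniform triangulations. For $\nu<1$, nearest neighbours suffice on every triangulation. For $\nu\ge1$ and longest edge $h$, nearest neighbours give mean square error $O(h^2)$, with a logarithmic factor at $\nu=1$, and this is sharp on the regular lattice. The proofs are constructive, but do not bound the condition number of the precision matrix.

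**Keywords:** Convergence rates, Gaussian Markov random fields, Graph minors, Matérn covariance, Sparse matrices, Triangulations.

## 1. Introduction

Spatial models are most easily interpreted through covariances, whereas computations are cheapest with sparse precision matrices. Rue and Tjelmeland (2002) connected the two by numerical fitting. Lindgren et al. (2011) obtained a general connection by applying finite elements to the equation $(\kappa^2-\Delta)^{\alpha/2}x=\mathcal W$, whose stationary solution is the Matérn field (Whittle, 1963). Their Main Result 2 gives, for integer $\alpha$, a precision matrix that links vertices at most $\alpha$ edges apart. Their Theorems 3 and 4 give weak convergence to the solution with Neumann boundary conditions, provided that the finite element spaces become dense in $H^1$. A vanishing mesh size does not guarantee this (Babuška and Aziz, 1976; Oswald, 2015).

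Later work has supplied rates and allowed fractional $\alpha$. Bolin et al. (2020), Cox and Kirchner (2020) and Bolin and Kirchner (2020) combine finite elements with quadrature or rational approximation. Bolin et al. (2024) represent the field as a sum of independent GMRFs. On quasi-uniform triangulations of convex polytopes with $d\le3$, they obtain the $L^2$ covariance error $O(h^{\min(2\nu+d/2-\epsilon,\,2)})$, using about $(\log h)^2$ components when $\alpha$ is fractional. Almeida-Sousa et al. (2026) justify mass lumping in such constructions under an inverse inequality. Nambirajan (2026) treats integer $\alpha$ on well-centred, shape-regular meshes. In another direction, Schäfer et al. (2021) control the Kullback–Leibler divergence for integer order operators, with logarithmically growing conditioning sets that are not tied to a mesh.

These results suggest that smooth fields need wide neighbourhoods, that fractional fields need growing ones, and that the mesh must be well shaped. We show that none of this is necessary for optimal mean square accuracy on convex polytopes with $d\ge2$. On the regular lattice we also determine the smallest order of neighbourhood that gives the optimal rate. The construction has three steps:

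(a) Approximate the field by a linear recursion with a bounded number of variables in each cell of a grid.

(b) Store the auxiliary variables as small perturbations of the field values, and remove all crossings from the dependence graph.

(c) Reproduce this graph inside the given triangulation.

Several ingredients have precedents. The expansion in (a) is of the type of Frazier and Jawerth (1985); see Benassi et al. (1997) and Bachmayr et al. (2018) for Gaussian fields. Passing Taylor polynomials down a tree comes from Greengard and Rokhlin (1987), and the routing is in the style of circuit layout (Leiserson, 1980). Camar-Eddine and Seppecher (2002, 2003) showed that local energies of high contrast have very general non-local limits. Our removal of crossings is a Gaussian analogue of a device of Oliveira and Terhal (2008), and is related to the planar networks of Milton and Seppecher (2008). Contracting edges by large weights is familiar from Colin de Verdière (1990). The lower bound uses the duality behind covariance selection (Dempster, 1972).

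Sec. 2 states the main results, Sec. 3 gives extensions, and Sec. 4 discusses limitations. Three appendices contain the recursion (A), the Markov representation (B), and the proofs (C).

## 2. Preliminaries and main results

### 2.1. The Matérn model and Markov fields on triangulations

Let $d\ge2$, $\kappa>0$, $\nu>0$ and $\alpha=\nu+d/2$. The Matérn field $x$ is the centred Gaussian field on $\mathbb R^d$ with covariance

$$
r(u,u')=\int R(k)e^{\mathrm ik\cdot(u-u')}\,dk,\qquad R(k)=(2\pi)^{-d}(\kappa^2+|k|^2)^{-\alpha}.\tag{1}
$$

The domain $\Omega\subset\mathbb R^d$ is a polyhedron admitting a bi-Lipschitz bijection $\Phi:[0,1]^d\to\Omega$. Every convex polytope with non-empty interior qualifies.

A *triangulation* $\mathcal T$ is a finite decomposition of $\Omega$ into $d$-simplices that meet in common faces. Its longest edge has length $h$, and we assume that $h\le1/2$. It is *$\gamma$-quasi-uniform* if every simplex contains a ball of radius $\gamma h$. The *lattice triangulation* of $[0,1]^d$ with spacing $\tau=1/N$ cuts each lattice cube into $d!$ simplices around the main diagonal. Its edge vectors are $\pm\tau e$ with $e\in\{0,1\}^d\setminus\{0\}$.

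A *GMRF of order $k$* is a centred Gaussian vector $(w_v)$, indexed by the vertices, whose precision matrix $Q$ is positive definite and has $Q_{vv'}=0$ whenever $v$ and $v'$ are more than $k$ edges apart. With the piecewise linear nodal functions $\psi_v$, it defines the field

$$x_{\mathcal T}(u)=\sum_v\psi_v(u)w_v,$$

with covariance function $r_{\mathcal T}$. For $a,b>0$, write

$$
\varepsilon_{a,b}(h)=\begin{cases}h^{\min(a,b)},&a\ne b,\\ h^a\log(1/h),&a=b.\end{cases}
$$

Positive constants $c,C$ may depend on $d,\nu,\kappa,\Phi$ and the integer $m$ below, but not on $\mathcal T$.

### 2.2. Main results

**MAIN RESULT 1.** *Let $m\ge1$ be an integer and $D=\binom{m-1+d}{d}$. On every triangulation of $\Omega$ there is a GMRF of order $D$, defined on a common probability space with $x$, such that for all vertices $v,v'$,*

$$
\mathsf E\{w_v-x(v)\}^2\le C\varepsilon_{2\nu,2m}(h),\qquad |\mathsf{Cov}(w_v,w_{v'})-r(v,v')|\le C\varepsilon_{2\nu,m}(h).\tag{2}
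$$

*For $m=1$ (order $1$) and $m=2$ (order $d+1$), it also satisfies, for $q=2$ and $q=\infty$,*

$$
\sup_{u\in\Omega}\mathsf E\{x_{\mathcal T}(u)-x(u)\}^2\le C\varepsilon_{2\nu,2m}(h),\qquad \|r_{\mathcal T}-r\|_{L^q(\Omega\times\Omega)}\le C\varepsilon_{2\nu+d/q,\,m}(h).\tag{3}
$$

*If $\mathcal T$ is $\gamma$-quasi-uniform, the bounds for $m=2$ are attained by a GMRF of order $2$, with $C$ depending also on $\gamma$.*

**MAIN RESULT 2.** *The following hold for every joint distribution of the weights and $x$.*

*(a) On every triangulation and for arbitrary random weights,*

$$\sup_{u\in\Omega}\mathsf E\{x_{\mathcal T}(u)-x(u)\}^2\ge c\,\varepsilon_{2\nu,4}(h).$$

*(b) On every sufficiently fine lattice triangulation of $[0,1]^d$ and for every GMRF of order $1$,*

$$\sup_{u\in\Omega}\mathsf E\{x_{\mathcal T}(u)-x(u)\}^2\ge c\,\varepsilon_{2\nu,2}(h).$$

Together, these give the following orders for the maximal mean square error.

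| Smoothness | Order $1$ (sharp on the lattice) | Order $d+1$ (sharp on every triangulation) |
|---|---|---|
| $0<\nu<1$ | $h^{2\nu}$ | $h^{2\nu}$ |
| $\nu=1$ | $h^2\log(1/h)$ | $h^2$ |
| $1<\nu<2$ | $h^2$ | $h^{2\nu}$ |
| $\nu=2$ | $h^2$ | $h^4\log(1/h)$ |
| $\nu>2$ | $h^2$ | $h^4$ |

We add a few comments.

(a) On the lattice, the smallest order that gives the optimal rate is exactly $1$ for $\nu<1$ and exactly $2$ for $\nu\ge1$.

(b) The target is the stationary field itself. The bounds hold up to the boundary, without extending the domain.

(c) For $m=2$ and $q=2$, (3) reaches the covariance rate of Bolin et al. (2024) with one GMRF of fixed order. For $m>2\nu$, (2) gives errors $O(h^{2\nu})$ at the vertices, however smooth the field.

(d) For $d=2$, a precision matrix of order $1$ has a planar graph. With $n$ vertices it can be factorised in $O(n^{3/2})$ arithmetic operations (Lipton et al., 1979), whatever $\nu$ and $\mathcal T$. This covers the exponential covariance at the optimal rate.

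(e) The assumption $d\ge2$ is needed. On a line, a uniform limit of first order covariances satisfies $r(u,v)r(v,u')=r(v,v)r(u,u')$ for $u<v<u'$, which forces $\nu=1/2$.

(f) Fractional Matérn fields are not Markov (Rozanov, 1977). This is no contradiction, since the Markov property need not survive a limit.

## 3. Extensions

The proof of Main Result 1 uses only that $x$ is $\nu$-regular in the sense of Definition 1 in App. A. The result therefore holds for every such field with $\nu>0$, with constants depending on the field.

### 3.1. Anisotropic, oscillating and non-stationary fields

By Lemma 1, we may replace $|k|^2$ in (1) by any positive definite quadratic form. The lemma also covers the oscillating spectra proportional to $\{\kappa^4+2\cos(\pi\theta)\kappa^2|k|^2+|k|^4\}^{-1}$, $0\le\theta<1$, for $d=2,3$.

Regularity is preserved on passing from $x(u)$ to $\sigma(u)x(f(u))$, if $f$ is a bi-Lipschitz bijection of $\mathbb R^d$, and $\sigma$ and the Jacobian of $f$ are bounded together with all their derivatives. This follows from the chain rule, with each centre $z$ replaced by $2^nf^{-1}(2^{-n}z)$. Smooth deformation models (Sampson and Guttorp, 1992) with varying variance are thus included.

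### 3.2. Generalised fields

For $0<\alpha\le d/2$, the spectrum (1) defines a generalised field. Keep only the levels $n\le n_0$ in Lemma 1. The resulting field is $1$-regular, and its spectrum tends uniformly to $R$ as $n_0\to\infty$. Apply (3) with $m=1$, and let $n_0$ grow sufficiently slowly as $h\to0$. Along any sequence of triangulations with $h\to0$, this gives GMRFs of order $1$ whose covariance operators converge in norm on $L^2(\Omega)$ to that of the generalised field.

## 4. Discussion

On the domains considered, the order of neighbourhood needed for optimal mean square accuracy is bounded independently of both the smoothness and the mesh. The results describe what sparse precision matrices can represent. They do not provide a ready replacement for the finite element matrices: the constants are large, and several parameters are simply taken large enough, with no control of the condition number.

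The errors depend on the longest edge, so local refinement is not rewarded. We make no claim about likelihoods or about fields on manifolds. We also leave open whether order $2$ gives the optimal rate on every triangulation.

## A. Multiscale expansions and local circuits

**DEFINITION 1 (REGULAR FIELD).** *A field is $\nu$-regular if it has the distribution of*

$$x(u)=\sum_{n\ge0}\sum_{z\in Z_n}g_{n,z}(u)\xi_{n,z},$$

*where the $\xi_{n,z}$ are independent standard normal variables, the sets $Z_n\subset\mathbb R^d$ have a uniformly bounded number of points in any unit ball, and for all multi-indices $\beta$ and all $M>0$,*

$$
|\partial^\beta g_{n,z}(u)|\le C_{\beta,M}\,2^{n(|\beta|-\nu)}(1+|2^nu-z|)^{-M},\qquad u\in\mathbb R^d.\tag{4}
$$

**LEMMA 1.** *Let $R$ be an even spectral density with $|\partial^\beta R^{1/2}(k)|\le C_\beta(1+|k|)^{-\alpha-|\beta|}$ for all $\beta$, where $\alpha>0$. Then the corresponding stationary Gaussian field is $\nu$-regular with $\nu=\alpha-d/2$. For $\nu\le0$, the series is understood as a generalised field.*

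Let $H=2^{-J}$ with $J\ge0$ an integer. Divide $[0,1]^d$ into closed *cells* of side $H$, indexed by $b\in\{0,\dots,2^J-1\}^d$. For any dyadic cube $B$, let $u_B$ be the image of its centre under $\Phi$. We identify polynomials of degree less than $m$ with their coefficient vectors in $\mathbb R^D$.

**DEFINITION 2 (LOCAL CIRCUIT).** *A circuit is a finite acyclic directed graph whose nodes carry random variables. Some nodes without predecessors are inputs, and carry independent standard normal variables. Every other node carries a linear combination of its predecessors. The circuit is $K$-local if its nodes are placed in cells, at most $K$ in each, and every arrow joins cells $b,b'$ with $|b-b'|_1\le1$. It computes the random polynomials $(Y_b)$ if the coefficients of $Y_b$ are carried by distinct nodes in cell $b$.*

**THEOREM 1 (LOCAL RECURSION).** *Let $x$ be $\nu$-regular and $m\ge1$. There is $K$, independent of $H$, and a $K$-local circuit computing polynomials*

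$$Y_b=\sum_{n\le J}\sum_{z\in Z_n}g^b_{n,z}\,\xi_{n,z}$$

*of degree less than $m$, such that for every fixed $A$ and all $|u-u_b|\le AH$,*

$$
|g^b_{n,z}(u)-g_{n,z}(u)|\le C_A\,2^{-n\nu}(2^nH)^m(1+|2^nu-z|)^{-d-1}.\tag{5}
$$

## B. Markov representation

**DEFINITION 3 (ATTAINABLE FAMILY).** *A centred jointly Gaussian family of vectors $(y_a)$, indexed by the vertices of a finite graph $\Gamma$, is attainable on $\Gamma$ if its covariance matrix is a limit of matrices $Q^{-1}$, where $Q$ is positive definite and its block $Q_{aa'}$ vanishes for distinct non-adjacent $a,a'$. A scalar family on a set of vertices of $\mathcal T$ is attainable with order $k$ if it is attainable on the graph joining vertices at most $k$ edges apart in $\mathcal T$.*

Attainability is preserved under limits of covariance matrices.

**LEMMA 2 (SUBDIVISION AND CROSSING).** *Let $(y_a)$ be $\mathbb R^D$-valued and attainable on $\Gamma$, and let $a_1a_3$ be an edge. Add a vertex $a_0$ with $y_{a_0}=y_{a_1}$. The extended family is attainable after either of the following changes.*

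*(a) Replace the edge $a_1a_3$ by the path $a_1a_0a_3$.*

*(b) Given an edge $a_2a_4$ disjoint from $a_1a_3$, delete both edges, join $a_0$ to $a_1,\dots,a_4$, and add the cycle $a_1a_2a_3a_4a_1$.*

Call a set of at least $D$ vertices of $\mathcal T$ *$k$-rigid* if it can be ordered as follows. The first $D$ vertices are pairwise at most $k$ edges apart. Each later vertex $v$ has a set $U_v$ of $D$ earlier vertices such that those in $U_v\cup\{v\}$ are pairwise at most $k$ edges apart.

**LEMMA 3 (CONTRACTION).** *Let $(y_a)$ be random polynomials of degree less than $m$, attainable on $\Gamma$. Let $V_a$ be disjoint $k$-rigid sets, $k\ge1$. Suppose that for each edge $aa'$ of $\Gamma$ there are $D^2$ vertex-disjoint edges of $\mathcal T$ between $V_a$ and $V_{a'}$. Then the family $W_v=y_a(v)$, $v\in V_a$, is attainable with order $k$.*

**THEOREM 2 (TRANSFER TO A TRIANGULATION).** *Given $K$, $m$ and $\Phi$, there are constants $\lambda\ge1$ and $A$ with the following property. Let a $K$-local circuit compute polynomials $(Y_b)$ of degree less than $m$, and let $\lambda h\le H\le2\lambda h$.*

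*(a) There are cells $b(v)$ with $|v-u_{b(v)}|\le AH$ such that the family $W_v=Y_{b(v)}(v)$, over all vertices of $\mathcal T$, is attainable with order $D$.*

*(b) If $m=2$ and $\mathcal T$ is $\gamma$-quasi-uniform, a family*

$$W_v=\sum_{v'}c_{vv'}Y_{b(v')}(v'),$$

*over all vertices of $\mathcal T$, is attainable with order $2$. Only vertices with $|v'-u_{b(v')}|\le AH$ and $|v'-v|\le C_\gamma H$ occur in the sum, and*

$$\sum_{v'}|c_{vv'}|\le C_\gamma,\qquad \sum_{v'}c_{vv'}=1,\qquad \sum_{v'}c_{vv'}v'=v.$$

## C. Proofs

### C.1. The expansion and the circuit

**PROOF (LEMMA 1).** Take a smooth, real, even dyadic partition $\sum_{n\ge0}\theta_n^2=1$. Here $\theta_0$ is supported in $|k|\le2$, $\theta_n$ is supported in $2^{n-1}\le|k|\le2^{n+1}$ for $n\ge1$, and $|\partial^\beta\theta_n|\le C_\beta2^{-n|\beta|}$. For $z\in Z_n=\mathbb Z^d$, define the real function

$$
g_{n,z}(u)=(2\pi)^{-d/2}2^{nd/2}\int(\theta_nR^{1/2})(2^nk)\,e^{\mathrm ik\cdot(2^nu-z)}\,dk.
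$$

The amplitude is supported in $|k|\le2$, and each of its derivatives is $O(2^{-n\alpha})$. Integration by parts gives (4). Parseval's identity on $[-\pi,\pi]^d$ gives

$$\sum_zg_{n,z}(u)g_{n,z}(u')=\int\theta_n(k)^2R(k)e^{\mathrm ik\cdot(u-u')}\,dk.$$

Summing over $n$ gives the spectrum $R$. □

**PROOF (THM. 1).** Put $\delta=1/(20d)$ and $p=20dm$. For $0\le i\le J$, let

$$\ell_i=2^iH,\qquad s_i=\lfloor\delta i\rfloor,\qquad j(i)=i-s_i.$$

Then $2^{-ps_i}\le2^p2^{-im}$ and $i\le2j(i)$, and $j(\cdot)$ takes each value at most twice. A dyadic cube of side $\ell_j$ has *level* $j$. Throughout, $n=J-i$, so that $2^{-n}=\ell_i$ and $2^nH=2^{-i}$.

*Step 1: the recursion.* A cube $B$ of level $j(i)$ *uses* the input $\xi_{n,z}$ if $|2^nu_B-z|\le2^{s_i}$. Let $\mathsf T_B^p$ denote the Taylor polynomial of degree less than $p$ at $u_B$. Starting from the whole cube, for which the first term is absent, define

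$$
P_B=P_{\mathrm{parent}(B)}+\sum_{\xi_{n,z}\text{ used by }B}(\mathsf T_B^pg_{n,z})\,\xi_{n,z},\qquad Y_b=\mathsf T_b^mP_b.
$$

To prove (5), fix $g=g_{n,z}$, and let $B\supset b$ have level $j=j(i)$. The points $u,u_b,u_B$ are within $C_A\ell_j\le C_A\ell_i$ of each other. Hence $1+|2^n\cdot{}-z|$ varies by a bounded factor on their convex hull. Write $\omega=\ell_i^\nu(1+|2^nu-z|)^{-d-1}$.

If $B$ does not use $\xi_{n,z}$, then $g^b_{n,z}=0$, and (4) with $M=p+d+1$ gives $|g(u)|\le C2^{-ps_i}\omega$.

Otherwise $g^b_{n,z}=\mathsf T_b^m\mathsf T_B^pg$. For $|\beta|<m$, Taylor's theorem gives

$$|\partial^\beta(\mathsf T_B^pg-g)(u_b)|\le C2^{-ps_i}\ell_j^{-|\beta|}\omega .$$

Since $H\le\ell_j$, it follows that $|g^b_{n,z}(u)-\mathsf T_b^mg(u)|\le C2^{-ps_i}\omega$. Also $|\mathsf T_b^mg(u)-g(u)|\le C2^{-im}\omega$. Thus (5) holds in both cases.

*Step 2: counting.* Regard the inputs that are used, and the coefficients of all $P_B$ and $Y_b$, as nodes. Attach each coefficient to its cube, and each input to one cube that uses it. Put $N_j=2^{2\delta j}$, so that $2^{s_i}\le N_{j(i)}$.

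A cube of level $j$ uses at most $CN_j^d$ inputs. Since $\Phi$ is bi-Lipschitz, two cubes using the same input are within distance $CN_j^2\ell_j$. Each input is therefore used by at most $CN_j^{2d}$ cubes. So the nodes attached to a cube of level $j$ meet at most $CN_j^{3d}$ arrows in total.

Replace each node by a chain of nodes attached to the same cube. The chain first accumulates the incoming terms one at a time, and then holds one copy of the result for each outgoing arrow. Each node now meets at most three arrows, and a cube of level $j$ has at most $CN_j^{3d}$ nodes. Wherever the nodes are put within their cubes, an arrow with an end of level $j$ has length at most $CN_j^2\ell_j$.

*Step 3: placement.* Colour the cubes of level $j$ by their integer positions modulo $\lceil N_j^2\rceil$. Only boundedly many cubes of one colour lie within distance $CN_j^2\ell_j$ of a given point. Label each node by the colour of its cube and its serial number in that cube. The number of labels at level $j$ is at most $CN_j^{5d}=C2^{j/2}$.

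Let $I_0=\{0\}$. For $j\ge1$, let $I_j$ consist of the odd multiples of $2^{\lfloor j/2\rfloor}$ in $(0,2^j)$. As $|I_j|\ge2^{j/2-1}$, the labels can be mapped to $I_j$ with boundedly many labels per value. A node whose label is mapped to $t$ is placed in the cell $b^0+t(1,\dots,1)$, where $b^0\in2^j\mathbb Z^d$ is the first cell of its cube. Nodes of level $0$ stay in their cells.

*Step 4: routing.* Route each arrow along the path of cells that corrects the first coordinate, then the second, and so on. Since $d\ge2$, every cell on this path shares a coordinate with an end of the arrow.

Fix a cell $b$ and a coordinate $l$. Consider the nodes, of any level $j$, that have $l$th coordinate $b_l$ and lie within distance $CN_j^2\ell_j$ of $b$. Either $j=0$, or $2^{\lfloor j/2\rfloor}$ is the largest power of $2$ dividing $b_l$. This leaves at most three levels. At each of them, $t\equiv b_l\pmod{2^j}$ is determined. This leaves boundedly many labels, and by the colouring each label occurs boundedly often within the stated distance.

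Hence boundedly many nodes lie in $b$, and boundedly many paths visit it. Inserting a copying node in each intermediate cell of each path gives a $K$-local circuit, with $K$ independent of $H$. □

### C.2. The Markov representation

In Lemmas 2 and 3, the new family is a fixed linear function of $y$. By taking limits, we may assume that $y$ has a positive definite precision matrix $Q$ supported on $\Gamma$.

**PROOF (LEMMA 2).** Write $y_i=y_{a_i}$, and let $\zeta$ be an independent standard normal vector. For (b), set

$$
y_0=y_1-t^{-1}Q_{13}y_3+t^{-1/2}(y_2-Q_{24}y_4)+t^{-1/2}\zeta=\sum_{i=1}^4A_iy_i+t^{-1/2}\zeta .
$$

The joint precision has the positive definite quadratic form $y^{\mathsf T}Qy+t|y_0-\sum_iA_iy_i|^2$. Only blocks among $a_0,\dots,a_4$ are changed, and

$$Q_{13}+tA_1^{\mathsf T}A_3=0,\qquad Q_{24}+tA_2^{\mathsf T}A_4=0.$$

So the precision is supported on the new graph, and $y_0\to y_1$ in mean square as $t\to\infty$. For (a), omit the terms in $y_2$ and $y_4$. □

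**PROOF (LEMMA 3).** Let $e_v\in\mathbb R^D$ be the vector of monomials at $v$, so that $W_v=e_v^{\mathsf T}y_a$. Choose vectors $p_v\in\mathbb R^D$ such that

(i) any $D$ of them are linearly independent;

(ii) for each edge $aa'$, the matrices $p_vp_{v'}^{\mathsf T}$, over the $D^2$ given edges $vv'$, form a basis of $\mathbb R^{D\times D}$.

Each requirement says that a determinant is non-zero. None of these determinants vanishes identically; in (ii) this is because the edges are disjoint. The $p_v$ can therefore be taken arbitrarily close to the $e_v$. It suffices to attain $Ey$, where $(Ey)_v=p_v^{\mathsf T}y_a$ for $v\in V_a$.

By (i), the first $D$ coordinates of $Ey$ in $V_a$ determine $y_a$, so $E$ is injective. For every later vertex, write $p_v=\sum_{v'\in U_v}\mu_{vv'}p_{v'}$. Define a positive semidefinite matrix $P$ by summing over these vertices:

$$w^{\mathsf T}Pw=\sum_v\Big(w_v-\sum_{v'\in U_v}\mu_{vv'}w_{v'}\Big)^2 .$$

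A vector in $\ker P$ is determined by its first $D$ values in each $V_a$, and $PE=0$. Hence $\ker P$ is the range of $E$.

For $w=Ey$, the term $y_a^{\mathsf T}Q_{aa}y_a$ is a quadratic form in the first $D$ values in $V_a$. By (ii), $y_a^{\mathsf T}Q_{aa'}y_{a'}$ is a linear combination of products $w_vw_{v'}$ over edges of $\mathcal T$. Thus there is a symmetric matrix $S$ with $E^{\mathsf T}SE=Q$, and both $S$ and $P$ link only vertices at most $k$ edges apart.

Complete the columns of $E$ to a basis. In this basis the form $S+tP$ has matrix

$$\begin{pmatrix}Q&B\\B^{\mathsf T}&S'+tP'\end{pmatrix},$$

with $P'$ positive definite. For large $t$ it is positive definite, and its inverse tends to $\operatorname{diag}(Q^{-1},0)$. Hence $(S+tP)^{-1}\to EQ^{-1}E^{\mathsf T}$. □

**PROOF (THM. 2).** We may assume that $K\ge2$.

*Step 1: hiding the auxiliary variables.* Add isolated inputs until each cell has $KD$ nodes. Group them into vectors $X_{b,1},\dots,X_{b,K}\in\mathbb R^D$, with $X_{b,1}=Y_b$. Run the circuit with independent $\mathsf N(0,\epsilon^2)$ noise added at every non-input node, and call the result $X^\epsilon$. Its density is a product of factors, each involving one node and its predecessors. Its precision thus links only cells with $|b-b'|_1\le2$. The same is true after the invertible cellwise transformation

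$$y_{b,1}=X^\epsilon_{b,1},\qquad y_{b,l}=X^\epsilon_{b,1}+\epsilon X^\epsilon_{b,l},\quad l=2,\dots,K.$$

Let $\epsilon\to0$. It follows that the family $y_{b,l}=Y_b$ is attainable on the graph $\Gamma_0$ that joins distinct pairs $(b,l)$ and $(b',l')$ when $|b-b'|_1\le2$.

*Step 2: drawing the graph.* Rescale the cells to unit size, and extend $\Gamma_0$ to a periodic graph with $b\in\mathbb Z^d$. All choices in this step are periodic, and depend only on $K,D,d$.

Put the $K$ vertices of each cell in its interior. Draw each edge as a polygonal arc in the interior of the smallest box containing its two cells. Choose the arcs in general position, which is possible because there are finitely many modulo translation. For $d\ge3$ they then meet only at common ends. For $d=2$ they may also have transversal double crossings, finitely many per cell.

For $d=2$, take disjoint small discs around the crossings, each inside the boxes of both arcs and meeting the drawing only in two diameters. Subdivide the arcs at the four boundary points by Lemma 2(a). Then apply Lemma 2(b), with the new vertex at the crossing and the four-cycle drawn inside the disc. If only one of the two edges belongs to the finite graph $\Gamma_0$, just subdivide it at the corresponding points.

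In every dimension we obtain an attainable family on a graph $\Gamma_1$ without isolated vertices, drawn without crossings inside the cube. It is a subgraph of a fixed periodic drawing. Each vertex $a$ carries $Y_{b(a)}$ for a cell $b(a)$ at bounded distance.

Replace each edge by $D^2$ nearby arcs, still without crossings and inside the cube. Cut each arc $e$ into three consecutive closed pieces. Let $F_e$ be its middle piece, and let $F_a$ be the union of the end pieces at a vertex $a$. These connected compact sets are disjoint, except that $F_e$ touches $F_a$ when $a$ is an end of $e$. By periodicity, the disjoint ones are at distance at least some $\eta\in(0,1]$, independent of $H$.

Scale back and apply $\Phi$, keeping the notation. If $L\ge1$ is a bi-Lipschitz constant of $\Phi$, set $\lambda=3L/\eta$. Disjoint pieces are now at distance at least $\eta H/L\ge3h$.

*Step 3: finding the graph in the triangulation.* For a connected compact set $F\subset\Omega$, let $\mathcal S(F)$ be the family of $d$-simplices that meet $F$, and let $V(F)$ be their vertex set. Sets at distance greater than $2h$ have disjoint vertex sets.

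The family $\mathcal S(F)$ is connected through common facets. Indeed, each point of $\Omega$ has arbitrarily small neighbourhoods whose intersection with the interior of $\Omega$ is connected, and faces of codimension two cannot disconnect such a set. So the simplices containing any one point are facet-connected. The facet-connected classes of $\mathcal S(F)$ therefore cover disjoint closed parts of $F$, and there is only one class.

For each arc $e$, with ends $a$ and $a'$, choose a chain of facet-adjacent simplices in $\mathcal S(F_e)$ leading from $\mathcal S(F_a)$ to $\mathcal S(F_{a'})$. Stop at the first simplex with a vertex in $V(F_{a'})$, and adjoin the preceding simplices to $\mathcal S(F_a)$. Let $V_a$ be the vertex set of the enlarged, facet-connected family.

The sets $V_a$ are disjoint, because the sets $V(F_e)$ are disjoint and each meets $V(F_a)$ only for its own two ends. The stopping simplex contains an edge from $V_a$ to $V_{a'}$ within $V(F_e)$. Each edge of $\Gamma_1$ thus gives $D^2$ disjoint edges of $\mathcal T$. In particular $|V_a|\ge D$. Also, $V_a$ lies within distance $CH$ of $u_{b(a)}$.

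*Step 4: the remaining vertices in (a).* Colour the cells by $b$ modulo $2$, and treat the $2^d$ colours in turn. For cells of one colour, the sets $V(\Phi(b))$ are disjoint. Each is connected in the edge graph, and meets $V_a$ for $a=(b,1)$.

Within each $V(\Phi(b))$, repeatedly add an unassigned vertex to the set $V_a$ of an assigned neighbour in $V(\Phi(b))$. A set can grow there only if it met $V(\Phi(b))$ before the current round. Its radius therefore increases by at most $CH$ per round. After $2^d$ rounds, the $V_a$ are connected, partition the vertices, and lie within $AH$ of $u_{b(a)}$.

A connected set of at least $D$ vertices is $D$-rigid. To see this, order it so that every initial segment is connected, and let $U_v$ be a connected set of $D$ earlier vertices containing a neighbour of $v$. Lemma 3 now proves (a), with $b(v)=b(a)$ for $v\in V_a$.

*Step 5: the remaining vertices in (b).* Return to the sets of Step 3, now with $D=d+1$. Order the simplices of each family so that each, after the first, shares a facet with an earlier one. For a new vertex $v$, let $U_v$ be the vertices of that earlier simplex. This shows that $V_a$ is $2$-rigid. By Lemma 3, $W_v=Y_{b(a)}(v)$ is attainable with order $2$ on $\bigcup_aV_a$.

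Treat the cells by colour as before. Order $\mathcal S(\Phi(b))$ through common facets, starting with a simplex in $\mathcal S(F_a)$ for $a=(b,1)$. When a vertex $v$ without a value appears, define $W_v$ by affine extrapolation from the adjacent earlier simplex. Attainability with order $2$ is preserved: appending this linear combination plus independent noise changes the precision only on $v$ and that simplex, and the noise can then tend to zero.

By quasi-uniformity and $H\le2\lambda h$, each cell requires at most $C_\gamma$ extrapolations, each with coefficients bounded by $C_\gamma$. Cells of one colour do not interact, there are $2^d$ rounds, and every step reproduces affine functions. This gives the stated properties of $c_{vv'}$. □

### C.3. The upper bounds

**PROOF (MAIN RESULT 1).** The field is $\nu$-regular by Lemma 1. Take $K$ from Thm. 1, and then $\lambda$ from Thm. 2. If $2\lambda h>1$, independent standard normal weights satisfy all the bounds with a large enough $C$. Otherwise choose $H=2^{-J}\in[\lambda h,2\lambda h]$, and let $W$ be the family given by the two theorems. Write

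$$\widetilde x(u)=\sum_v\psi_v(u)W_v=\sum_{n,z}\widetilde g_{n,z}(u)\xi_{n,z},$$

where $\widetilde g_{n,z}=0$ for $n>J$. Put $\mu_n=\min(1,2^nH)$. In case (a) of Thm. 2, (4) and (5) show that at every vertex $u$,

$$
|\widetilde g_{n,z}(u)-g_{n,z}(u)|\le C2^{-n\nu}\mu_n^m(1+|2^nu-z|)^{-d-1}.\tag{6}
$$

Consider a combination of point values within distance $CH$ of $u$ that reproduces affine functions and has a bounded sum of absolute coefficients. By Taylor's theorem, for $n\le J$ it reproduces $g_{n,z}(u)$ with error at most

$$C2^{-n\nu}\mu_n^2(1+|2^nu-z|)^{-d-1}.$$

This applies to the $c_{vv'}$ in Thm. 2(b). It also applies to the $\psi_v(u)$, whatever the shape of the simplex. Thus, for $m\le2$, (6) holds at every $u\in\Omega$ in both cases of Thm. 2.

Sum over $z$, using (4) and (6). With $\widetilde r$ denoting the covariance of $\widetilde x$, we obtain

$$\mathsf E\{\widetilde x(u)-x(u)\}^2\le C\sum_n2^{-2n\nu}\mu_n^{2m},$$

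$$|\widetilde r(u,u')-r(u,u')|\le C\sum_n2^{-2n\nu}\mu_n^m(1+2^n|u-u'|)^{-d-1}.$$

The last factor has $L^q(\Omega\times\Omega)$ norm at most $C2^{-nd/q}$. Splitting at $n=J$ gives

$$\sum_n2^{-na}\mu_n^b\le C\varepsilon_{a,b}(h),\qquad a,b>0.$$

So (2) and (3) hold for $W$ and $\widetilde x$.

Finally, $\Sigma=\mathsf{Cov}(W)$ is a limit of covariances $\Sigma_t$ of GMRFs of the required order. On an enlarged probability space, write $W=\Sigma^{1/2}\zeta$ with $\zeta$ standard normal, and put $w=\Sigma_t^{1/2}\zeta$. Then $w\to W$ in mean square. The $\psi_v$ are non-negative and sum to one, so for large $t$ all the bounds hold for $w$ with $C$ doubled. □

### C.4. The lower bounds

**PROOF (MAIN RESULT 2).** Normalise $x$ to unit variance, write $\|\cdot\|$ for the root mean square norm, and let $\rho(t)$ be the correlation at distance $t$. On a line, $x$ has spectrum proportional to $(\kappa^2+s^2)^{-\nu-1/2}$. Integrate $\sin^2(ts/2)$ and $\sin^4(ts/2)$ against it, splitting at $|s|=1/t$. For unit vectors $e$ and $t\le1/2$, this gives

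$$
1-\rho(t)\asymp\varepsilon_{2\nu,2}(t),\qquad \|x(u+te)-2x(u)+x(u-te)\|^2\asymp\varepsilon_{2\nu,4}(t),\tag{7}
$$

where $\asymp$ means equality up to constant factors. For fixed $a>0$ we have $|\sin^2(ay)-a^2\sin^2y|\le C_a\min(y^4,1)$, so in the same way

$$
1-\rho(at)=a^2\{1-\rho(t)\}+O(\varepsilon_{2\nu,4}(t)).\tag{8}
$$

For (a), take the second difference over the ends and midpoint of the longest edge. It vanishes for $x_{\mathcal T}$. By (7), $4\sup_u\|x_{\mathcal T}(u)-x(u)\|\ge c\,\varepsilon_{2\nu,4}(h)^{1/2}$.

For $\nu<1$, (b) follows from (a). Let $\nu\ge1$ and $\omega^2=1-\rho(\tau)$, so that $\varepsilon_{2\nu,4}(\tau)=o(\omega^2)$ as $\tau\to0$. Suppose that a GMRF of order $1$ satisfies $\|w_v-x(v)\|\le\vartheta\omega$ at all $n$ vertices. We derive a contradiction for a small fixed $\vartheta$ and all small $\tau$.

Put $\bar w_v=w_v/\|w_v\|$. This is again a GMRF of order $1$, with covariance $\Sigma$ and precision $Q$, and $\|\bar w_v-x(v)\|\le2\vartheta\omega$. On an edge with $v-v'=\pm\tau e$, (8) gives

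$$
\Sigma_{vv'}=1-\tfrac12\|\bar w_v-\bar w_{v'}\|^2=1-|e|^2\omega^2+O(\vartheta\omega^2)+o(\omega^2).\tag{9}
$$

We construct a much rougher covariance with the same entries on the diagonal and on the edges. The Toeplitz matrix $(d+1-|i-j|)_{0\le i,j\le d}$ is positive definite, being the Gram matrix of the linearly independent indicators of $[i,i+d+1)$. Let $2c_0$ be its smallest eigenvalue. After subtracting $c_0I$ it is still positive definite, so the Yule–Walker equations extend it to the autocovariance $f$ of a stationary sequence. Define

$$Z_{vv'}=f\Big(\tau^{-1}\sum_{l=1}^d(v_l-v'_l)\Big)+c_0\,1_{\{v=v'\}}.$$

Then $Z\succeq c_0I$ and $Z_{vv}=d+1$, while $Z_{vv'}=d+1-|e|^2$ on edges. For small $\tau$, the matrix

$$S=\{1-(d+1)\omega^2\}\mathbf 1\mathbf 1^{\mathsf T}+\omega^2Z$$

satisfies $S\succeq c_0\omega^2I$. It has unit diagonal and entries $1-|e|^2\omega^2$ on the edges.

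Obtain $\Sigma'$ from $S$ by replacing the entries on the edges by those of $\Sigma$. Each vertex has fewer than $2^{d+1}$ neighbours. By (9), $\Sigma'\succeq\frac12c_0\omega^2I$ when $\vartheta$ and $\tau$ are small. Since $\Sigma'$ and $\Sigma$ agree wherever $Q$ is non-zero,

$$n=\operatorname{tr}(Q\Sigma)=\operatorname{tr}(Q\Sigma')\ge\tfrac12c_0\omega^2\operatorname{tr}Q .$$

At least half of the vertices therefore have $Q_{vv}\le4/(c_0\omega^2)$. For $N>3$, one of them has both neighbours $v^\pm=v\pm\tau(1,0,\dots,0)$ in the cube. The conditional variance $1/Q_{vv}$ is the smallest mean square error of prediction from the other weights. By (7),

$$
\tfrac12c_0^{1/2}\omega\le Q_{vv}^{-1/2}\le\big\|\bar w_v-\tfrac12(\bar w_{v^+}+\bar w_{v^-})\big\|\le4\vartheta\omega+o(\omega).
$$

This is impossible for small $\vartheta$ and $\tau$. As $h=\tau\sqrt d$ and $\omega^2\asymp\varepsilon_{2\nu,2}(h)$, part (b) follows. □
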